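\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks
\title{On a Nash type estimate for fractional noise and its application to
SDEs with singular divergence-free drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SDEs on $\rd$, $d\geq2$, with a time dependent divergence-free drift
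$b$ and an additive fractional Brownian motion of Hurst parameter $H\in(0,1)$.
For smooth $b$ we prove an upper bound of Nash type for the conditional
densities of the solution. If $H\leq\frac12$, the bound does not depend on $b$.
If $H>\frac12$, it must depend on $b$, and we find its optimal dependence on the
$L^1_tL^q_x$ norm of $b$ for $q>\max\{1,\frac{2H-1}{3-2H}d\}$. We deduce that
weak solutions exist from every starting point, for every divergence-free
$b\in L^l_tL^q_x$, if and only if $(l,q)=(1,\infty)$ or
\[
\frac1l+\max\Big\{H,\frac{2H}{3-2H}\Big\}\,\frac dq<1 .
\]
Under this inequality the solutions that we construct satisfy an Aronson type
upper bound, and we find the best tail exponent for their supremum that is
uniform over bounded sets of drifts.

\medskip
\textit{MSC2020 subject classifications: 60H10, 60G22, 60H50, 60E15}
\end{abstract}

\section{Introduction}

Let $B$ be a fractional Brownian motion on $\rd$, $d\geq2$, with Hurst parameter
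$H\in(0,1)$, and consider
\begin{equation}\label{eq:SDE}
dX_t=b(t,X_t)\,dt+dB_t,\qquad t\in[0,1],
\end{equation}
where $X_0$ is independent of $B$. When $H=\frac12$ and $\divg b=0$, the method
of Nash \cite{Nash} bounds the density of $X_t$ by $Ct^{-d/2}$, however large
$b$ may be; see also \cite{CL,Osada}. This estimate underlies the theory of
diffusions with supercritical divergence-free drift. Its proof uses the energy
identity for the Fokker--Planck equation, and for $H\neq\frac12$ there is no
such equation. Our first aim is to find the corresponding estimate for every
$H$. We state it as an \textit{a priori} bound for the following drifts.

\begin{defn}
A Borel vector field $b:[0,1]\times\rd\to\rd$ is called \emph{regular} if it is
smooth and divergence-free in $x$, and if $b$ and all its spatial derivatives
are bounded.
\end{defn}

For $l,q\in[1,\infty]$, we write $\|\cdot\|_{(q)}$ for the norm of
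$L^q(\rd)+L^\infty(\rd)$, which is at most the $L^q$ norm $\|\cdot\|_q$, and
$\|b\|_{l,q}$ for the $L^l(0,1)$ norm of $t\mapsto\|b(t)\|_{(q)}$. Set
\[
\nu=\frac dq,\qquad \eta=\frac{(2H-1)^+}{3-2H},\qquad
\kappa=H(1+\eta)=\max\Big\{H,\frac{2H}{3-2H}\Big\}.
\]
Note that $\eta<\kappa$. When $\eta\nu<1$ we define the length
\[
\rho(\tau,\Lambda)=\min\Big\{\tau^H,\
\big(\tau^{\kappa}\Lambda^{-\eta}\big)^{\frac1{1-\eta\nu}}\Big\},
\]
which is simply $\tau^H$ if $H\leq\frac12$ or $\Lambda=0$.

\begin{thm}\label{thm:Nash}
Let $q\in[1,\infty]$, and if $H>\frac12$ assume that $q>\max\{1,\eta d\}$. Let
$X$ solve \eqref{eq:SDE} with a regular drift $b$, and let $0\leq s<t\leq1$.
Then the conditional law of $X_t$ given $\F_s=\sigma(X_0,B_u:u\leq s)$ has a
density bounded by
\[
C\rho\Big(t-s,\int_s^t\|b(u)\|_{(q)}\,du\Big)^{-d},\qquad C=C(d,H,q).
\]
In particular, for $H\leq\frac12$ the bound is $C(t-s)^{-Hd}$ for all regular $b$.
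\end{thm}

Up to the constant, this bound is optimal for all values of the two arguments of
$\rho$ (Theorem \ref{thm:sharp}). Thus a bound independent of the drift holds
exactly when $H\leq\frac12$.

We apply Theorem \ref{thm:Nash} to singular drifts. A \emph{weak solution} of
\eqref{eq:SDE} consists of a filtered probability space, a Brownian motion $W$
for its filtration, and a continuous adapted process $X$ such that, almost
surely, $\int_0^1|b(t,X_t)|\,dt<\infty$ and \eqref{eq:SDE} holds in integral
form. Here $B$ is obtained from $W$ by the usual Volterra representation.

\begin{thm}\label{thm:main}
Let $d\geq2$, $H\in(0,1)$ and $l,q\in[1,\infty]$. Equation \eqref{eq:SDE} has a
weak solution for every starting point and every divergence-free
$b\in L^l(0,1;L^q(\rd))$ if and only if $(l,q)=(1,\infty)$ or
\begin{equation}\label{eq:cond}
\frac1l+\kappa\,\frac dq<1 .
\end{equation}
\end{thm}

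Under \eqref{eq:cond} we also obtain, in Theorem \ref{thm:exist}, an Aronson type
upper bound for the density of the solution we construct, together with
\begin{equation}\label{eq:alpha}
\PP\Big(\sup_{t\in[0,1]}|X_t-X_0|>\lambda\Big)\leq Ce^{-c\lambda^\alpha},
\qquad
\alpha=\min\Big\{2,\frac{q/d-\eta}{\kappa-\eta}\Big\}.
\end{equation}
No larger exponent is valid uniformly over the drifts of norm at most one. For
example, divergence-free drifts in $L^2(0,1;H^1(\mathbb R^3))$ satisfy
\eqref{eq:cond} for all $H<\frac34$. In the same range of $H$ we solve the planar
McKean--Vlasov equation with the Biot--Savart kernel from any initial
probability measure (Corollary \ref{cor:MV}). We make no claim about uniqueness.

For Brownian noise, \eqref{eq:cond} reads $\frac2l+\frac dq<2$. In this range,
for $d\geq3$, Qian and Xi \cite{QX} proved a version of the upper bound of
Aronson \cite{Aronson}. Liu and Xi \cite{LX} established a maximal inequality for
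processes with controlled conditional increments, a class that includes
fractional Brownian motion. Combining it with \cite{QX}, they obtained
\eqref{eq:alpha} for $H=\frac12$ and used it to construct almost everywhere
stochastic flows. Their paper is our starting point: the maximal inequality needs
no Markov property, but the estimate of the marginals on which its application
rests was available only for diffusions. Weak solutions from every starting
point were constructed for $H=\frac12$ by Zhang and Zhao \cite{ZZ}, and Albritton
and Dong \cite{AD} showed that the condition $\frac2l+\frac dq<2$ is sharp for
local boundedness in the associated parabolic equation.

For fractional noise, the theory of singular drifts has been developed mainly
without assumptions on the divergence; see \cite{BLMa,BLMy,CG,GG,Le}. Extending
a theorem of Krylov \cite{Krylov}, Butkovsky and Gallay \cite{BG} proved weak
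existence from every point when
\[
\frac1l+\frac{H}{1-H}\,\frac dq<1,
\]
and showed that this condition is optimal for general drifts. Since
$\kappa<\frac H{1-H}$, Theorem \ref{thm:main} shows that incompressibility
enlarges this range for every $H$, and determines by how much. A fractional
version of the planar vorticity equation was shown to be well posed for
$H<\frac12$ by Hao, R\"ockner and Zhang \cite{HRZ}.

The exponent $\kappa$ has the following meaning. To carry a particle over a unit
distance in time $\tau$, one uses a drift of size $1/\tau$ on a moving ball from
which the noise does not escape. For $H\leq\frac12$ the radius has to be
$\tau^H$. For $H>\frac12$ the noise is weak at high frequencies, so it is partly
averaged out if the ball spins. This does not change the size of the drift, and
it reduces the radius to $\tau^\kappa$. In both cases the norm of the drift is
of order $\tau^{1/l+\kappa d/q-1}$.

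Theorem \ref{thm:Nash} is proved in Section 2. The case $H\leq\frac12$ reduces to
Nash's estimate, by the standard fact that the noise then contains an
independent Brownian summand. For $H>\frac12$ there is no such summand. We
replace the energy identity by an inequality, Lemma \ref{lem:energy}, in which
the test field is measured by its fractional derivative along the trajectories.
It comes from a Gaussian integration by parts in the manner of Bismut
\cite{Bismut}, where incompressibility removes the Jacobian of the flow. Section
3 contains the tail and Aronson estimates and the existence theorem. Section 4
contains the examples which show optimality.

\section{Nash Type Estimate}

Throughout this section $b$ is regular and $q$ is as in Theorem \ref{thm:Nash}.
Constants depend only on $(d,H,q)$ unless stated otherwise. For any continuous
driving path, the equation has a flow $\Phi_{s,t}$ of smooth diffeomorphisms
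which preserve Lebesgue measure.

\subsection{Decomposition of the noise}

Extend $B$ to a two-sided process, let $B^1$ be its first coordinate, and put
$\sigma=H-\frac12$. We normalize the norms $[\,\cdot\,]_{\pm\sigma}$ of the
homogeneous Sobolev spaces $\dot H^{\pm\sigma}(\mathbb R)$ so that they are dual
to each other and
\[
\E\Big(\int z\,dB^1\Big)^2=[z]_{-\sigma}^2\qquad\text{for step functions }z .
\]
For $H>\frac12$ we have $0<\sigma<\frac12$ and
\begin{equation}\label{eq:Gagliardo}
[y]_\sigma^2=c_H\iint_{\mathbb R^2}\frac{|y(t)-y(s)|^2}{|t-s|^{2H}}\,ds\,dt .
\end{equation}
We call a continuous process $G$ a \emph{summand} of $B$ if $B$ has the same law
on $[0,1]$ as $G+R$ for some continuous process $R$ independent of $G$.

\begin{lem}\label{lem:noise}
There is $c_0\in(0,1)$, depending only on $H$, with the following properties.
\begin{description}
\item[(1)] If $H\leq\frac12$, $I\subset[0,1]$ is an interval and $W$ is a Brownian
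motion, then $G=c_0|I|^{\sigma}\int_0^\cdot1_I\,dW$ is a summand of $B$.
\item[(2)] If $H>\frac12$, $I_k\subset[0,1]$ are countably many disjoint intervals
and $B^{(k)}$ are independent copies of $B$, then
$G=c_0\sum_k\int_0^\cdot1_{I_k}\,dB^{(k)}$ is a summand of $B$.
\item[(3)] Let $H>\frac12$ and $\vartheta=1-c_0^2$. If $F_1,F_2\in L^2(\Omega)$ are
functions of the increments of $B$ before and after a time $t$ respectively, then
$|\mathrm{Cov}(F_1,F_2)|\leq\vartheta(\Var F_1\Var F_2)^{1/2}$.
\end{description}
\end{lem}

\begin{proof}
For (1) and (2) it suffices to check that $\Var\int z\,dG^1\leq[z]_{-\sigma}^2$ for
step functions $z$. The difference of the two covariances is then the covariance
of a Gaussian process $R$, and both $G$ and $R$ have continuous versions by
Kolmogorov's criterion.

(1) The inequalities of H\"older and Sobolev give
$|I|^{\sigma}\|z1_I\|_2\leq\|z\|_{1/H}\leq C[z]_{-\sigma}$.

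(2) By \eqref{eq:Gagliardo} and Hardy's inequality
$\int|y(t)|^2|t-a|^{-2\sigma}dt\leq C[y]_\sigma^2$, we have
$[y1_I]_\sigma\leq C[y]_\sigma$ for every interval $I$. For fixed $s,t$, at most two
of the functions $1_{I_k}$ are nonzero at $s$ or at $t$. Hence, for finite sums,
\[
\Big[\sum_ky_k1_{I_k}\Big]_\sigma^2\leq2\sum_k[y_k1_{I_k}]_\sigma^2
\leq C\sum_k[y_k]_\sigma^2 .
\]
By duality we obtain the required inequality
\begin{equation}\label{eq:blocks}
c_0^2\sum_k[z1_{I_k}]_{-\sigma}^2\leq[z]_{-\sigma}^2 ,
\end{equation}
which holds for any disjoint intervals of $\mathbb R$.

(3) Let $z_1,z_2$ be step functions of unit norm supported on opposite sides of
$t$. Applying \eqref{eq:blocks} to $z_1\pm z_2$ shows that their inner product is
at most $\vartheta$ in absolute value. By the theorem of Gebelein and
Kolmogorov--Rozanov \cite[Chapter 10]{Janson}, the maximal correlation between
the $\sigma$-fields generated by two subspaces of a Gaussian space equals the
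maximal correlation between the subspaces themselves.
\end{proof}

\subsection{An energy inequality}

In this subsection $H>\frac12$. We work on $I=[0,\tau]$, $\tau\leq1$, with the flow
$\Phi_{s,t}$ of $dX=b\,dt+c_0\,dB$. We write
\[
X_t=\Phi_{0,t}(x),\qquad g_t=g\circ\Phi_{t,\tau},\qquad u_t=\E g_t,\qquad Pg=u_0,
\]
and $\Lambda=\int_I\|b(t)\|_{(q)}dt$, $\rho=\rho(\tau,\Lambda)$. Integration over
$(\omega,x)$ with respect to $\PP\times dx$ is denoted by $\EE$, and
$\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\rd)$. Invariance of
Lebesgue measure gives $\|u_t\|_p\leq\|g_t\|_p=\|g\|_p$ for all $p\in[1,\infty]$.

\begin{lem}\label{lem:energy}
Let $g\in C_c^\infty(\rd)$, let $\varphi:I\times\rd\to\rd$ be bounded, Borel and
deterministic, and set $Y_t=\varphi_t(X_t)$. Suppose that $\EE|Y_0|^2<\infty$ and
$\EE|Y_t-Y_s|^2\leq C_Y|t-s|^H$ on $I$ for some finite $C_Y$. Then
\[
c_0^2\Big|\int_I\langle\nabla u_t,\varphi_t\rangle\,dt\Big|^2
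\leq\big(\|g\|_2^2-\|Pg\|_2^2\big)\;\EE[Y1_I]_\sigma^2 .
\]
\end{lem}

\begin{proof}
Divide $I$ into intervals $J_i=[t_i,t_{i+1})$ of equal length $\varepsilon$, and let
$Y^\varepsilon=\sum_iY_{t_i}1_{J_i}$. Since $1_{J_i}\in\dot H^\sigma$, the Gaussian space
of the coordinate $B^a$ contains a variable $Z_i^a$ such that
$\E(Z_i^a\int z\,dB^a)=\int_{J_i}z$ for all step functions $z$. By duality,
$\E(Z_i^aZ_j^a)$ is the $\dot H^\sigma$ inner product of $1_{J_i}$ and $1_{J_j}$. Put
\[
S=\sum_iY_{t_i}\cdot Z_i .
\]

The vector $Z_j$ is uncorrelated with the increments of $B$ outside $J_j$, so it is
independent of $\F_{t_j}$. For $i\leq j$, the Gaussian pair
$(Z_i-\E(Z_i|\F_{t_j}),Z_j)$ is also independent of $\F_{t_j}$. It follows that
$\E(Z_i^aZ_j^{a'}|\F_{t_j})=\E(Z_i^aZ_j^{a'})$. As $Y_{t_i}$ and $Y_{t_j}$ are
$\F_{t_j}$-measurable, we get for every $x$
\begin{equation}\label{eq:isometry}
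\E S=0,\qquad \E S^2=\E[Y^\varepsilon]_\sigma^2 .
\end{equation}

The Cameron--Martin shift associated with $Z_i^a$ is $e_a\int_0^\cdot1_{J_i}$. It does
not change $Y_{t_i}$, and the derivative of $X_\tau$ in this direction is the bounded
variable $c_0\int_{J_i}\nabla\Phi_{t,\tau}(X_t)e_a\,dt$. Gaussian integration by parts
and $\E S=0$ give
\[
c_0\int_I\E\big(\nabla g_t(X_t)\cdot Y_t^\varepsilon\big)\,dt
=\E\big((g(X_\tau)-Pg(x))\,S\big).
\]
We integrate in $x$. By \eqref{eq:isometry}, the Cauchy--Schwarz inequality and
the identity $\EE|g(X_\tau)-Pg|^2=\|g\|_2^2-\|Pg\|_2^2$,
\[
c_0^2\Big|\int_I\EE\big(\nabla g_t(X_t)\cdot Y_t^\varepsilon\big)dt\Big|^2
\leq\big(\|g\|_2^2-\|Pg\|_2^2\big)\,\EE[Y^\varepsilon]_\sigma^2 .
\]

It remains to let $\varepsilon\to0$. The error $e=Y^\varepsilon-Y1_I$ satisfies
$\EE|e_t|^2\leq C_Y\varepsilon^H$. For $v\leq\varepsilon$, the set of $t$ for which
$[t,t+v]$ contains a partition point has measure at most $2v/\varepsilon$. Therefore
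$\int\EE|e_{t+v}-e_t|^2dt\leq CC_Y\min\{v,\varepsilon\}^H$ for all $v>0$, and
\eqref{eq:Gagliardo} gives $\EE[e]_\sigma^2\leq CC_Y\varepsilon^{1-H}$. Also
$\|\nabla g_t\|_2$ is bounded, because $b$ is regular. So we may replace
$Y^\varepsilon$ by $Y1_I$ on both sides. Finally, the change of variables $y=X_t$ gives
$\EE(\nabla g_t(X_t)\cdot\varphi_t(X_t))=\langle\nabla u_t,\varphi_t\rangle$.
\end{proof}

With a suitable test field, this inequality shows that a set of volume much less
than $\rho^d$ is spread out at most times.

\begin{lem}\label{lem:spread}
For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,d,H,q)\in(0,1)$ such that,
if $0\leq g\leq1$, $\int g\leq r^d$ and $0<r\leq\delta\rho$, then
\[
\frac1\tau\int_I\|u_t\|_2^2\,dt\leq\varepsilon r^d .
\]
\end{lem}

\begin{proof}
By approximation we may assume that $g\in C_c^\infty$. Let
$\K=\nabla(r^{-2}-\Delta)^{-1}$ and $\varphi_t=\K u_t$. The kernel of $\K$ has $L^1$ norm
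$Cr$, and $\nabla\K$ is bounded on $L^p$, $1<p<\infty$, uniformly in $r$. Thus
\begin{equation}\label{eq:phi}
\|\varphi_t\|_p\leq Cr^{1+d/p}\quad(1\leq p\leq\infty),\qquad
\|\nabla\varphi_t\|_p\leq C_pr^{d/p}\quad(1<p<\infty).
\end{equation}
The quadratic form $\langle\nabla u,\K u\rangle$ has symbol $r^2|\xi|^2/(1+r^2|\xi|^2)$.
Splitting the frequencies at $|\xi|=1/(Ar)$ and using $\|u_t\|_1\leq r^d$, we get for
every $A\geq1$
\begin{equation}\label{eq:split}
\|u_t\|_2^2\leq CA^{-d}r^d+2A^2\langle\nabla u_t,\varphi_t\rangle .
\end{equation}

Step 1: We estimate the increments of $Y_t=\varphi_t(X_t)$. Fix $m\in(1,\min\{q,2\})$ and
define $p<\infty$ by $\frac1p=\frac1m-\frac1q$. Since $r\leq1$, H\"older's inequality and
the $L^m$ and $L^p$ bounds on $g_v$ and $\nabla\varphi_s$ give, for every vector field $f$,
\begin{equation}\label{eq:holder}
\|fg_v\|_m+\|f\cdot\nabla\varphi_s\|_m\leq C\|f\|_{(q)}\,r^{d/m-\nu}.
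\end{equation}
Fix $s<t$ and put
\[
D(s,t)=(t-s)^H+r^{-\nu}\int_s^t\|b(v)\|_{(q)}dv,\qquad
\beta_v=c_0(B_v-B_s),\qquad\tilde b(v,x)=b(v,x+\beta_v).
\]
The function $\tilde g_v=g_v(\cdot+\beta_v)$ solves
$\partial_v\tilde g+\divg(\tilde b\tilde g)=0$. As $\K\divg$ is bounded on $L^m$,
\[
\|\K g_t-\K g_s\|_m\leq\|\K g_t-\K\tilde g_t\|_m+\|\K\tilde g_t-\K\tilde g_s\|_m
\leq C|\beta_t|r^{d/m}+C\int_s^t\|b(v)g_v\|_m\,dv .
\]
Taking expectations and using \eqref{eq:holder}, we find
$\|\varphi_t-\varphi_s\|_m\leq Cr^{d/m}D(s,t)$. Next, $X_v-\beta_v$ solves the ordinary
differential equation with velocity $\tilde b$, and it preserves measure as a function
of $x$. Hence
\[
\|\varphi_s(X_t)-\varphi_s(X_s)\|_m\leq|\beta_t|\,\|\nabla\varphi_s\|_m
+\int_s^t\|\tilde b(v)\cdot\nabla\varphi_s\|_m\,dv .
\]
These two bounds, together with \eqref{eq:phi} and \eqref{eq:holder}, give
$\EE|Y_t-Y_s|^m\leq Cr^d\min\{r,D(s,t)\}^m$. Since $|Y|\leq Cr$ and $1<m<2$, we conclude
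that
\begin{equation}\label{eq:incr}
\EE|Y_t|^2\leq Cr^{d+2},\qquad
\EE|Y_t-Y_s|^2\leq Cr^{d+2}\min\Big\{1,\frac{D(s,t)}r\Big\}.
\end{equation}
In particular Lemma \ref{lem:energy} applies, since $b$ is bounded.

Step 2: We estimate $\EE[Y1_I]_\sigma^2$. For $0<v<\tau$, Fubini's theorem gives
\[
\int_0^{\tau-v}\min\Big\{1,\frac{D(s,s+v)}r\Big\}ds
\leq\tau\min\Big\{1,\frac{v^H}r\Big\}+\min\big\{\tau,\,v\Lambda r^{-1-\nu}\big\}.
\]
We multiply by $v^{-2H}$ and integrate over $v>0$; both integrals converge because
$\frac12<H<1$. The pairs in \eqref{eq:Gagliardo} with one point outside $I$ contribute
at most $Cr^{d+2}\tau^{2-2H}$. Therefore
\[
\EE[Y1_I]_\sigma^2\leq Cr^{d+2}\Big(\tau^{2-2H}+\tau r^{\frac1H-2}
+\tau^{2-2H}\big(\Lambda r^{-1-\nu}\big)^{2H-1}\Big).
\]
By Lemma \ref{lem:energy} and $\|g\|_2^2\leq r^d$,
\[
\Big(\frac1{\tau r^d}\int_I\langle\nabla u_t,\varphi_t\rangle dt\Big)^2
\leq C\Big(\big(r\tau^{-H}\big)^2+\big(r\tau^{-H}\big)^{\frac1H}
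+\big(r^{1-\eta\nu}\tau^{-\kappa}\Lambda^\eta\big)^{3-2H}\Big).
\]
When $r\leq\delta\rho$, the right side is at most
$C(\delta^2+\delta^{1/H}+\delta^{(1-\eta\nu)(3-2H)})$. We insert this in
\eqref{eq:split}, and choose first $A$ large and then $\delta$ small.
\end{proof}

Without the Markov property, spreading at intermediate times does not immediately
give spreading over the whole interval. Here we use Lemma \ref{lem:noise}(3).

\begin{lem}\label{lem:contract}
There are $\theta\in(0,1)$ and $C$ such that, for all $g\in L^1\cap L^2$,
\[
\|Pg\|_2^2\leq\theta\|g\|_2^2+C\rho^{-d}\|g\|_1^2 .
\]
The same inequality holds for the adjoint $P^*$.
\end{lem}

\begin{proof}
Regard $Ug=(u_t)_{t\in I}$ as a function on $I\times\rd$ with the measure
$\tau^{-1}dt\,dx$. Then $U$ is a contraction on every $L^p$. Let $\varepsilon,\delta$ be
as in Lemma \ref{lem:spread}, and put $V=(\delta\rho)^d$. For a set $E$ with $|E|\leq V$
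we have $\|U1_E\|_2^2\leq\varepsilon|E|$, so H\"older's inequality gives
\[
\|U1_E\|_{4/3}\leq\varepsilon^{1/4}|E|^{3/4},\qquad
\|U1_E\|_4\leq\varepsilon^{1/4}|E|^{1/4}.
\]
We apply the Marcinkiewicz theorem for operators of restricted type
\cite[Chapter V]{SW} on a fixed set of measure at most $V$. It yields
$\|Uf\|_2\leq C_1\varepsilon^{1/4}\|f\|_2$, with an absolute constant $C_1$, for all $f$
supported in that set. The set $\{|g|>\|g\|_1/V\}$ has measure at most $V$, and the
integral of $g^2$ over its complement is at most $\|g\|_1^2/V$. Hence
\begin{equation}\label{eq:average}
\frac1\tau\int_I\|u_t\|_2^2\,dt\leq2C_1^2\varepsilon^{1/2}\|g\|_2^2+2V^{-1}\|g\|_1^2 .
\end{equation}

Now fix $t\in I$ and let $F=(Pg)\circ\Phi_{0,t}^{-1}$. The variables $F(y)$ and $g_t(y)$
depend on the increments of $B$ before and after $t$ respectively. By Lemma
\ref{lem:noise}(3), at almost every $y$,
\[
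\E(Fg_t)\leq\E F\,\E g_t+\vartheta(\Var F\Var g_t)^{1/2}
\leq(\E F^2)^{1/2}\big(u_t^2+\vartheta^2\E g_t^2\big)^{1/2}.
\]
The integrals of $\E(Fg_t)$ and of $\E F^2$ over $y$ both equal $\|Pg\|_2^2$. So
\[
\|Pg\|_2^2\leq\|u_t\|_2^2+\vartheta^2\|g\|_2^2 .
\]
We average over $t$, use \eqref{eq:average}, and fix $\varepsilon$ so that
$\theta=\vartheta^2+2C_1^2\varepsilon^{1/2}<1$.

Finally, $P^*g=\E(g\circ\Phi_{0,\tau}^{-1})$ is the operator $P$ for the drift
$-b(\tau-t,x)$ and the fractional Brownian motion $B_{\tau-t}-B_\tau$.
\end{proof}

\subsection{The bound on the density}

We return to the flow $\Phi$ of \eqref{eq:SDE}, with any $H\in(0,1)$. The following
form of the estimate will also be needed in Section 3.

\begin{prop}\label{prop:halves}
Let $0\leq s<t\leq1$, $\bar s=\frac{s+t}2$, $\Lambda=\int_s^t\|b(u)\|_{(q)}du$ and
$\rho=\rho(t-s,\Lambda)$. We can realize $B$ as $G+R$, with $G$ independent of $R$ and
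$G=0$ on $[0,s]$, so that the following holds conditionally on $R$. The maps
$\Phi_{s,\bar s}$ and $\Phi_{\bar s,t}$ are independent, and for every $x$ both
$\Phi_{s,\bar s}(x)$ and $\Phi_{\bar s,t}(x)$ have densities bounded by $C\rho^{-d}$.
\end{prop}

\begin{proof}
Given $R$, the process $X-R$ solves the equation with noise $G$ and drift
$b(u,x+R_u)$. This drift is regular and has the same norms as $b$, so it is enough to
study that equation.

If $H\leq\frac12$, we use Lemma \ref{lem:noise}(1) with $I=[s,t]$. We obtain a diffusion
with divergence-free drift and diffusivity $a=c_0^2(t-s)^{2H-1}$. Solutions of its
forward equation satisfy $\frac d{du}\|f\|_2^2=-a\|\nabla f\|_2^2$, and the same holds for
the adjoint equation. Nash's argument \cite{Nash} bounds the transition density over
either half of $I$ by $C(a(t-s))^{-d/2}=C(t-s)^{-Hd}$.

Let $H>\frac12$. Put $\mu=\kappa/(1-\eta\nu)\geq H$, so that
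$\rho(a\tau,\Lambda)\geq a^\mu\rho(\tau,\Lambda)$ for $a\leq1$. Choose $a\in(0,1)$ with
$\theta a^{-\mu d}<1$. We partition each half $J$ of $[s,t]$ into consecutive intervals
$\ldots,I_{-2},I_{-1},I_1,I_2,\ldots$ with lengths proportional to $a^{|k|}$, and apply
Lemma \ref{lem:noise}(2) to all these intervals together. The flows over different
intervals are then independent. Hence the transition operator over $J$ is a product
$Q_-Q_+$, where for every $n$
\[
Q_+=P_1P_2\cdots P_nQ_n .
\]
Here $P_k$ is the operator of Lemma \ref{lem:contract} for the interval $I_k$, and $Q_n$
is the transition operator over $\bigcup_{k>n}I_k$. All of them are contractions on
$L^1$ and $L^2$. Since $\rho$ is nonincreasing in its second argument, iteration of
Lemma \ref{lem:contract} gives
\[
\|Q_+g\|_2^2\leq\theta^n\|g\|_2^2
+C\rho^{-d}\sum_{k=1}^n\theta^{k-1}a^{-\mu dk}\|g\|_1^2 .
\]
Letting $n\to\infty$, we get $\|Q_+\|_{L^1\to L^2}\leq C\rho^{-d/2}$. The same argument
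applies to $Q_-^*$. Therefore $\|Q_-Q_+g\|_\infty\leq C\rho^{-d}\|g\|_1$. For $g\in C_c(\rd)$
the function $Q_-Q_+g$ is continuous, so this bound holds at every point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Nash}]
Take $(G,R)$ as in Proposition \ref{prop:halves}, independent of $X_0$. Given $X_0$, $R$
and $\Phi_{s,\bar s}$, the variable $X_t=\Phi_{\bar s,t}(X_{\bar s})$ has a density bounded
by $C\rho^{-d}$. Since $B=R$ on $[0,s]$, we have $\F_s\subset\sigma(X_0,R)$, and the
theorem follows.
\end{proof}

\section{SDEs with singular drift}

Except in the last step of the proof of Theorem \ref{thm:exist}, we assume
\eqref{eq:cond} in this section. Then $q>\kappa d$. If $H>\frac12$, this implies
$q>\max\{1,\eta d\}$, so Theorem \ref{thm:Nash} is available. We set
\[
\zeta=1-\frac1l-\kappa\nu>0,\qquad h=\min\Big\{H,\frac\zeta{1-\eta\nu}\Big\},
\]
and take $\alpha\in(1,2]$ from \eqref{eq:alpha}. Constants may now depend also on $l$ and
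on a bound $M$ for $\|b\|_{l,q}$. We shall use the identities
\begin{equation}\label{eq:algebra}
\chi:=\frac{\kappa-\eta(1-1/l)}{1-\eta\nu}=\kappa-\frac{\eta\zeta}{1-\eta\nu},\qquad
1-\frac1l-\chi\nu=\frac\zeta{1-\eta\nu},\qquad\max\{H,\chi\}=\kappa-\eta h .
\end{equation}

\subsection{Supremum and density of solutions}

We first control the conditional increments of the drift term. The passage from
there to a tail bound is Khasminskii's argument; compare \cite{LeJN}.

\begin{prop}\label{prop:tail}
Let $b$ be regular with $\|b\|_{l,q}\leq M$. For $0\leq s<t\leq1$ and $\lambda>0$,
\begin{equation}\label{eq:tail}
\PP\Big(\sup_{u\in[s,t]}|X_u-X_s|>\lambda(t-s)^h\Big)\leq Ce^{-c\lambda^\alpha}.
\end{equation}
\end{prop}

\begin{proof}
Let $A_u=\int_0^u|b(v,X_v)|dv$. Consider an interval $[u,u+\tau]$ on which the $L^l$ norm
of $\|b(\cdot)\|_{(q)}$ is at most $N$. A probability density bounded by $C\rho^{-d}$ has
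norm at most $C\rho^{-\nu}$ in the space dual to $L^q$, and $\rho\leq1$. So Theorem
\ref{thm:Nash}, H\"older's inequality and \eqref{eq:algebra} give
\begin{align*}
\E(A_{u+\tau}-A_u|\F_u)
&\leq C\int_0^\tau\|b(u+v)\|_{(q)}\,\rho\big(v,Nv^{1-1/l}\big)^{-\nu}dv\\
&\leq C\int_0^\tau\|b(u+v)\|_{(q)}
\Big(v^{-H\nu}+N^{\frac{\eta\nu}{1-\eta\nu}}v^{-\chi\nu}\Big)dv\\
&\leq C\big(w^{1-\eta\nu}(\tau^H)^{\eta\nu}+w\big),
\qquad\text{where }w=(N\tau^\zeta)^{\frac1{1-\eta\nu}} .
\end{align*}
Given $n\geq1$, divide $[s,t]$ into at most $2n$ intervals with $\tau\leq(t-s)/n$ and
$N\leq Mn^{-1/l}$. Note that
\[
1-\frac1\alpha=\min\Big\{\frac12,\frac{1-\kappa\nu}{1-\eta\nu}\Big\}.
\]
Thus $w\leq C(t-s)^hn^{1/\alpha-1}$. If $\eta>0$, then $H>\frac12$, and $\tau^H$ obeys the
same bound. Hence, within each interval of the partition, all conditional increments
of $A$ are at most $a=C(t-s)^hn^{1/\alpha-1}$.

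Writing powers as iterated integrals, we see that the $k$-th conditional moment of the
increment of $A$ over such an interval is at most $k!\,a^k$. Summing over $k$ and
conditioning successively, we obtain $\E\exp((A_t-A_s)/2a)\leq2^{2n}$. Therefore
\[
\PP\big(A_t-A_s>6C(t-s)^hn^{1/\alpha}\big)\leq4^ne^{-3n}\leq e^{-n}.
\]
Finally, $(t-s)^{-H}\sup_{[s,t]}|B_u-B_s|$ has a Gaussian tail, while $h\leq H$ and
$\alpha\leq2$.
\end{proof}

\begin{prop}\label{prop:Aronson}
Let $b$ be regular with $\|b\|_{l,q}\leq M$, and let $X_0=x$. For $0<t\leq1$, the density
of $X_t$ satisfies, for almost every $y$,
\begin{equation}\label{eq:Aronson}
p_t(x,y)\leq\frac C{t^{(\kappa-\eta h)d}}
\exp\Big(-c\Big(\frac{|x-y|}{t^h}\Big)^\alpha\Big).
\end{equation}
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:halves} on $[0,t]$. By \eqref{eq:algebra},
$\rho\geq ct^{\kappa-\eta h}$. Let $g\geq0$ be supported in $\{|y-x|>2\lambda t^h\}$. If
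$g(X_t)\neq0$, then $X$ moves by more than $\lambda t^h$ in one of the two halves of
$[0,t]$. We condition on $R$ and use the density bound for the other half. With
$\Psi=\Phi_{t/2,t}$, this gives
\[
\E g(X_t)\leq C\rho^{-d}\Big(\|g\|_1\,\PP(|X_{t/2}-x|>\lambda t^h)
+\E\int g(\Psi(z))1_{\{|\Psi(z)-z|>\lambda t^h\}}dz\Big).
\]
The last term equals $\int g(y)\PP(|\Psi^{-1}(y)-y|>\lambda t^h)\,dy$. Proposition
\ref{prop:tail}, applied to the equation and to its time reversal, shows that
$\E g(X_t)\leq C\rho^{-d}e^{-c\lambda^\alpha}\|g\|_1$. This proves \eqref{eq:Aronson}.
\end{proof}

\subsection{Existence of weak solutions}

\begin{thm}\label{thm:exist}
Assume \eqref{eq:cond}, and let $b$ be divergence-free with $\|b\|_{l,q}\leq M$. For every
$x\in\rd$, equation \eqref{eq:SDE} has a weak solution with $X_0=x$ which satisfies
\eqref{eq:tail} and \eqref{eq:Aronson}, with constants depending only on $(d,H,l,q,M)$.
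A weak solution from every $x$ also exists for divergence-free $b$ with
$\|b\|_{1,\infty}<\infty$.
\end{thm}

\begin{proof}
Step 1: Let $\phi_n$ be standard mollifiers on $\rd$. Put $b_n(t)=b(t)*\phi_n$ if
$\|b(t)\|_{(q)}\leq n$, and $b_n(t)=0$ otherwise. These drifts are regular, and
$\|b_n(t)\|_{(q)}\leq\|b(t)\|_{(q)}$. By Proposition \ref{prop:tail} and Kolmogorov's
criterion, the corresponding solutions $X^n$ are tight. By Skorokhod's theorem, after
passing to a subsequence we may assume that $(X^n,W^n,B^n)\to(X,W,B)$ uniformly, almost
surely. The law of $(W,B)$ is unchanged, and the increments of $W$ after any time $t$
remain independent of $(X,W)$ up to time $t$. So $W$ is a Brownian motion for the
filtration of $(X,W)$. The bounds \eqref{eq:tail} and \eqref{eq:Aronson} pass to the limit.

Step 2: We claim that, for almost every $t$,
\begin{equation}\label{eq:limit}
\E|b_n(t,X_t^n)-b(t,X_t)|\to0 .
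\end{equation}
Indeed, $b_n(t)\to b(t)$ in $L^1_{loc}$, and the laws of $X^n_t$ and $X_t$ are tight and
have uniformly bounded densities. By Lusin's theorem, $b_n(t,X_t^n)\to b(t,X_t)$ in
probability. These variables are uniformly integrable, because by Jensen's inequality
\[
\sup_n\int(|b_n(t)|-N)^+dy\leq\int(|b(t)|-N)^+dy\to0\qquad\text{as }N\to\infty .
\]
This proves \eqref{eq:limit}. The expectation in \eqref{eq:limit} is at most
$C\|b(t)\|_{(q)}t^{-(\kappa-\eta h)\nu}$, and so is $\E|b(t,X_t)|$. This function of $t$ is
integrable, since $H\nu$ and $\chi\nu$ are less than $1-\frac1l$. By dominated
convergence, $X$ solves \eqref{eq:SDE}.

Step 3: If $(l,q)=(1,\infty)$, tightness follows from
$|X^n_t-X^n_s|\leq|B_t-B_s|+\int_s^t\|b(u)\|_\infty du$. For each $t>0$ the densities are
uniformly bounded by Theorem \ref{thm:Nash} with $q=\infty$, and Step 2 applies with the
dominating function $2\|b(t)\|_\infty$.
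\end{proof}

\begin{cor}\label{cor:MV}
Let $K\in L^q(\rd)+L^\infty(\rd)$ be a divergence-free vector field, with $q\geq1$ and
$q>\kappa d$. For every initial probability measure, the equation
\[
dX_t=(K*\mu_t)(X_t)\,dt+dB_t,\qquad\mu_t=\mathrm{Law}(X_t),
\]
has a weak solution. In particular this holds for $d=2$,
$K(x)=x^\perp/(2\pi|x|^2)$ and $H<\frac34$.
\end{cor}

\begin{proof}
With the bounded Lipschitz kernel $K*\phi_n$, the equation has a solution $X^n$ by Picard
iteration. Its drift $b_n(t)=K*(\phi_n*\mu_t^n)$ is regular, and
$\|b_n\|_{\infty,q}\leq\|K\|_{(q)}$. As in Step 1 above, we obtain a limit $X$ whose laws
$\mu_t$ have densities bounded by $Ct^{-(\kappa-\eta h)d}$. The measures $\phi_n*\mu^n_t$
converge weakly to $\mu_t$, and $y\mapsto K(\cdot-y)$ is bounded and continuous with values
in $L^1$ of any ball. Hence $b_n(t)\to K*\mu_t$ in $L^1_{loc}$. Step 2 now applies, with
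$K$ in place of $b(t)$ in Jensen's inequality. The Biot--Savart kernel belongs to
$L^q+L^\infty$ for all $q<2$, and $\kappa<1$ exactly when $H<\frac34$.
\end{proof}

\section{Optimality}

All the examples use a drift supported in a small moving ball. Moving balls were used
for the parabolic equation in \cite{AD}. For $H>\frac12$ we also make the ball spin. In
this section $\sigma_+=(H-\frac12)^+$ and $\bar H=\min\{H,\frac12\}$, so that
\[
\eta=\frac{\sigma_+}{1-\sigma_+},\qquad\kappa=\frac H{1-\sigma_+},\qquad
\kappa-\eta=\frac{\bar H}{1-\sigma_+}.
\]

\begin{lem}\label{lem:vortex}
Let $r,\lambda>0$ and $\tau\in(0,1]$, and let $\gamma:[0,\tau]\to\rd$ be a Lipschitz curve
with speed at most $\lambda/\tau$. Put $Q=r\lambda^\eta\tau^{-\kappa}$. There are a regular
drift $b$ on $[0,\tau]$ and a random variable $\xi\geq0$, depending only on the increments
of $B$ on $[0,\tau]$, with the following properties. The constants depend only on $(d,H)$.
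\begin{description}
\item[(1)] $|b|\leq C\lambda/\tau$, and $b(t,x)=0$ for $|x-\gamma(t)|\geq4r$.
\item[(2)] Every continuous path $X$ which solves \eqref{eq:SDE} on $[0,\tau]$ and has
$|X_0-\gamma(0)|+\xi\leq r$ satisfies $|X_t-\gamma(t)|\leq|X_0-\gamma(0)|+\xi$ on $[0,\tau]$.
\item[(3)] $\PP(\xi>zr)\leq C\exp(-cz^2Q^{2-2\sigma_+})$ for all $z>0$. If $Q\leq1$, then
$\PP(\xi\leq r)\geq\exp(-CQ^{-1/(\kappa-\eta)})$.
\end{description}
\end{lem}

\begin{proof}
If $H\leq\frac12$, let $O_t$ be the identity matrix. If $H>\frac12$, put
$\omega=\lambda/(r\tau)$, and let $O_t$ be the product over $j=1,\dots,d-1$ of the rotations
by the angle $2^j\omega t$ in the plane of $e_j,e_{j+1}$. Its entries are trigonometric
polynomials in $\omega t$. No nontrivial signed sum of distinct powers $2^j$ vanishes, so
the mean of $O_t$ is the product of the means of the factors. These means are diagonal
projections, and their product is zero.

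The matrix $A_t=\dot O_tO_t^{T}$ is antisymmetric, with $|A_t|\leq C\lambda/(r\tau)$. Let
$\psi$ be a smooth radial cutoff, equal to $1$ for $|y|\leq2r$ and to $0$ for $|y|\geq4r$,
with $|\nabla\psi|\leq C/r$. Writing $y=x-\gamma(t)$, define
\[
b_i(t,x)=\psi(y)(A_ty)_i
+\frac1{d-1}\sum_j\partial_{y_j}\big(\psi(y)(\dot\gamma_iy_j-\dot\gamma_jy_i)\big).
\]
This field is divergence-free, satisfies (1), and equals $\dot\gamma+A_ty$ for $|y|\leq2r$.
As long as $y_t=X_t-\gamma(t)$ stays in that ball,
\[
O_t^Ty_t=y_0+\Xi_t,\qquad\text{where }\Xi_t=\int_0^tO_s^T\,dB_s .
\]
So (2) holds with $\xi=\sup_{t\leq\tau}|\Xi_t|$.

For $H>\frac12$ and a nonzero integer $n$,
\[
\E\Big|\int_s^te^{in\omega u}dB^1_u\Big|^2
=2H(2H-1)\int_0^{t-s}\!\!\int_0^v\cos(n\omega u)\,u^{2H-2}\,du\,dv
\leq C\omega^{1-2H}(t-s).
\]
Thus, for every $H$,
\[
\E|\Xi_t-\Xi_s|^2\leq C\varsigma^2\Big(\frac{|t-s|}\tau\Big)^{2\bar H},\qquad
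\varsigma=\tau^H(r/\lambda)^{\sigma_+}=rQ^{-(1-\sigma_+)}.
\]
A centered Gaussian process with this bound and $\Xi_0=0$ satisfies
$\PP(\xi>z\varsigma)\leq Ce^{-cz^2}$, by the inequalities of Dudley and Borell. It also
satisfies $\PP(\xi\leq z\varsigma)\geq\exp(-Cz^{-1/\bar H})$ for $0<z\leq1$, by Talagrand's
entropy bound for small ball probabilities (see \cite{LS,Talagrand}). This gives (3).
\end{proof}

\begin{thm}\label{thm:sharp}
Let $d\geq2$, $H\in(0,1)$, $l,q\in[1,\infty]$ and $X_0=0$.
\begin{description}
\item[(1)] Let $q$ be as in Theorem \ref{thm:Nash}. There is $C=C(d,H,q)$ such that, for all
$\tau\in(0,1]$ and $\Lambda>0$, some regular $b$ with $\int_0^\tau\|b(t)\|_qdt\leq\Lambda$ gives
$\PP(|X_\tau|\leq C\rho(\tau,\Lambda))\geq\frac12$.
\item[(2)] Assume \eqref{eq:cond}. There is $C=C(d,H,q)$ such that, for every large $\lambda$,
some regular $b$ with $\sup_t\|b(t)\|_q\leq1$ gives
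$\PP(|X_1|>\lambda/2)\geq e^{-C\lambda^\alpha}$.
\item[(3)] Let $\frac1l+\kappa\nu\geq1$ and $(l,q)\neq(1,\infty)$. There are regular drifts
$b_n\to0$ in $L^l(0,1;L^q)$ whose solutions satisfy $|X^n_1|\to\infty$ in probability. There
is also a divergence-free $b\in L^l(0,1;L^q)$ for which \eqref{eq:SDE} has no weak solution
starting at $0$.
\end{description}
\end{thm}

\begin{proof}
The drift of Lemma \ref{lem:vortex} satisfies $\|b(t)\|_q\leq C_1\lambda r^\nu/\tau$.

(1) If $\rho(\tau,\Lambda)=\tau^H$, take $b=0$. Otherwise use Lemma \ref{lem:vortex} with
$\gamma=0$, $r=A\rho(\tau,\Lambda)$ and $\lambda=\Lambda/(C_1r^\nu)$. Then
$Q=C_1^{-\eta}A^{1-\eta\nu}$, so $\PP(\xi\leq r)\geq\frac12$ for a large constant $A$.

(2) If $\alpha=2$, take $b=0$. Otherwise $\nu>0$, and we take $\tau=1$,
$\gamma(t)=\lambda te_1$ and $r=(C_1\lambda)^{-1/\nu}$. Then $Q=c\lambda^{\eta-1/\nu}$, and
$\PP(\xi\leq r)\geq e^{-C\lambda^\alpha}$. On this event $|X_1|\geq\lambda-r$.

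(3) Step 1: The hypotheses imply $\nu>0$. Fix $a\in(\eta,\kappa)$. Let block $k$ be a time
interval carrying the drift of Lemma \ref{lem:vortex} with
\[
\tau_k=2^{-k},\qquad\lambda_k=\frac1k,\qquad r_k=2^{-\kappa k}k^a,\qquad Q_k=k^{a-\eta}.
\]
The $L^l_tL^q_x$ norm of this drift is at most $C_1k^{a\nu-1}2^{-k(1/l+\kappa\nu-1)}$. This
sequence tends to zero and belongs to $\ell^l$. In the case $\frac1l+\kappa\nu=1$, this is
because $a\nu-1<-\frac1l$. Choose $C_2$ with $\sum_{j\geq k}r_j\leq C_2r_k$ for all $k$. By
Lemma \ref{lem:vortex}(3), the events $E_k=\{\xi_k\leq r_k/(2C_2)\}$ satisfy
\begin{equation}\label{eq:BC}
\PP(E_k^c)\leq C\exp\big(-ck^{(a-\eta)(2-2\sigma_+)}\big),
\end{equation}
wherever the block is placed in time. The right side is summable.

By a \emph{run} we mean consecutive blocks $k',k'-1,\dots,k$, in this order, which follow one
continuous curve $\gamma$ starting at $0$, with speed $\lambda_j/\tau_j$ in block $j$. The
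curve has length $\sum_{j=k}^{k'}1/j$, which is as large as we wish. Suppose that all the
events $E_j$ of the run occur, and that $|X|\leq\frac12\min_{k\leq j\leq k'}r_j$ at its start.
Then Lemma \ref{lem:vortex}(2) and induction give
\begin{equation}\label{eq:follow}
|X_t-\gamma(t)|\leq\frac{r_j}2+\sum_{i\geq j}\frac{r_i}{2C_2}\leq r_j\qquad\text{in block }j .
\end{equation}
For the first assertion, take a single run from time $0$ along a straight line of length at
least $n$, with $k=n$, and let the drift vanish afterwards. The conclusion follows from
\eqref{eq:BC} and \eqref{eq:follow}.

Step 2: For the second assertion, choose $k_1<k_1'<k_2<k_2'<\cdots$, with $k_1$ large, such that
\[
\sum_{j=k_n}^{k_n'}\frac1j\geq1,\qquad
\frac4{k_{n+1}}\leq\frac12\min_{k_n\leq j\leq k_n'}r_j .
\]
Let run $n$ consist of the blocks $k_n',\dots,k_n$. We place it on $[T_{n+1},T_n]$, where
$T_n\leq2^{1-k_n}$ is the total duration of the runs $n,n+1,\dots$. Its curve $\gamma_n$ goes
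repeatedly around a circle of radius $1/k_n$ through the origin. Set $b=0$ after time $T_1$.
Then $b\in L^l(0,1;L^q)$ is divergence-free, and $b(t,x)=0$ for $t\leq T_n$ and $|x|\geq3/k_n$.

Suppose that $X$ is a weak solution starting at $0$. Almost surely, for all large $n$, the
events $E_j$ of run $n$ occur by \eqref{eq:BC}, and $\sup_{[0,T_n]}|B|\leq1/(4k_n)$ by the
H\"older continuity of $B$. Outside the support of $b$, the process $X$ has the same
increments as $B$. Therefore
\[
|X_{T_{n+1}}|\leq\frac3{k_{n+1}}+2\sup_{[0,T_{n+1}]}|B|\leq\frac4{k_{n+1}} .
\]
So \eqref{eq:follow} holds in run $n$, and $|X-B-\gamma_n|\leq1/(2k_n)$ on $[T_{n+1},T_n]$ for
large $n$. The curve $\gamma_n$ makes at least $\lfloor k_n/\pi\rfloor$ half turns. During each
of them, $X-B$ moves by at least $1/k_n$. It follows that
\[
\int_{T_{n+1}}^{T_n}|b(t,X_t)|\,dt\geq\frac14\qquad\text{for all large }n,
\]
which contradicts $\int_0^1|b(t,X_t)|\,dt<\infty$.
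\end{proof}

Theorem \ref{thm:main} follows from Theorem \ref{thm:exist} and Theorem \ref{thm:sharp}(3).

\end{document}
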